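# A Sharp Length–Width Law for Error Amplification in Acyclic Frame-Free Formations with Pauses and Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how strongly a large directed formation must amplify small motions of its leaders when the agents share no coordinate frame. We consider single integrators in $\mathbb R^d$, acyclic graphs with links of bounded length, and memoryless, locally exponentially stabilizing laws. The gain $\Gamma$ is the worst case over agent pauses and sensing delays. For targets whose nearby agents are uniformly separated and non-collinear, every law on a triangulated graph has gain exponential in the hop distance from the leaders. If such a target densely fills a cylinder of length of order $L$ and large radius $W\le L$, with the leaders near the axis at one end, the best graph and law give $\log\Gamma=\Theta(\log L+L/W^2)$. Polynomial gain is therefore possible exactly when $W$ is at least of order $\sqrt{L/\log L}$. The upper bound uses only $d$ links per follower. Its law converges without flips from all follower initial positions, provided the leaders converge and each follower's total active time is infinite.

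## I. Introduction

The task in formation control is to bring mobile agents into a given shape and hold them there using local measurements. In a large team, a small motion of one agent may grow as it passes from neighbor to neighbor.

There are two standard settings. If the agents' frames are aligned, each agent can regulate its displacement from one neighbor. The errors then obey a consensus equation. By convexity they never exceed the leaders' errors, even when agents pause or use delayed data (see [8]). If the frames are not aligned, the law must be *frame-free*, meaning that it commutes with rotations. The formation must then transmit its orientation as well as its position, and the convexity argument is lost.

Work on frame-free laws has concentrated on convergence and on excluding flipped shapes. Anderson et al. [2] added signed areas to the distance constraints. Liu et al. [1] extended this idea to any number of planar agents by analyzing a triangulated directed graph as a cascade. Related hierarchies, some in three dimensions, appear in [3]–[5], and more general planar graphs are treated in [6], [7].

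Convergence does not tell us how a design scales. Cascade estimates multiply one factor per layer [9], so they are generally exponential in the depth. The same is true of the perturbation bound for sequential lateration in [10]. Exponential growth is unavoidable for identical predecessor-following vehicles with two integrators [11], and it has been reported for forces in isostatic networks [12]. These results do not say whether a designer who may choose both the graph and the law can avoid it.

We answer this question for acyclic graphs with bounded links and memoryless, locally exponentially stabilizing laws, under worst-case pauses and delays.

1. On a triangulated graph, every law has exponential gain (Theorem 1).
2. For a target filling a round convex body of radius $W$ about the leaders, a graph with $d$ links per follower achieves gain $O(W\log W)$. This is within a logarithm of optimal (Theorem 2).
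3. For a target filling a cylinder, the optimal gain is $\exp\Theta(\log L+L/W^2)$ in every dimension $d\ge2$ (Theorem 3).

The exponential lower bounds assume that nearby agents are uniformly separated and non-collinear. They hold with pauses alone, or with time-varying delays alone whose bound does not grow with the length of the formation.

The model of pauses and delays comes from asynchronous computation [13], [14]. Our lower bound follows forces backward through the graph and tracks a determinant. Our construction uses positive barycentric weights, as in the localization method of [15]. We apply them to displacement components along rays, so the followers need not lie in the convex hull of the leaders.

## II. Background Material

### A. Directed Graphs

There are $N$ agents in $\mathbb R^d$, $d\ge2$, with target positions $p_k^*$. Agents $1,\dots,d$ are the *leaders*. In the plane, they are the leader and first follower of [1]. Every other agent $k$ is a *follower* and senses a nonempty set $\mathcal N_k$ of *parents*. All graphs are acyclic, and we number the followers so that $j<k$ for $j\in\mathcal N_k$.

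Two agents are *adjacent* if one is a parent of the other or both are leaders. The graph is *triangulated* if the parents of each follower are pairwise adjacent. It is a *Henneberg graph* if each follower has exactly $d$ parents. Counting the links among the leaders, a Henneberg graph has $dN-d(d+1)/2$ links, the minimum for generic rigidity.

### B. Responses and Error Sets

An infinitesimal rigid motion has the form $p\mapsto v+\Omega p$ with $\Omega$ skew-symmetric. For any point $o$,

$$(p-o)\cdot(v+\Omega p)=(p-o)\cdot(v+\Omega o).\tag{1}$$

A *response* is a family of $d\times d$ matrices $M_{kj}$ that reproduces these motions:

$$\sum_{j\in\mathcal N_k}M_{kj}(v+\Omega p_j^*)=v+\Omega p_k^*\qquad\text{for all }v,\Omega.\tag{2}$$

Its *error sets* $Z_k$ are the closed unit ball for a leader and $Z_k=\sum_jM_{kj}Z_j$ for a follower. They are compact, convex and symmetric. Their support functions satisfy

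$$h_k(f)=\sum_{j\in\mathcal N_k}h_j(M_{kj}^\top f).\tag{3}$$

Let $\rho=\max_k\max_{e\in Z_k}|e|$. By (2), a rigid motion of size at most one at each leader has its value at $p_k^*$ in $Z_k$. In particular, every $Z_k$ contains the unit ball.

### C. Wrenches

A force $f$ applied at $p$ has the *wrench* $w(p,f)=(f,p\wedge f)\in\mathbb R^d\oplus\Lambda^2\mathbb R^d$. The *moment* of a wrench $(f,\mu)$ about $o$ is $\mu-o\wedge f$. Transposing (2) gives

$$w(p_k^*,f)=\sum_{j\in\mathcal N_k}w(p_j^*,M_{kj}^\top f).\tag{4}$$

## III. Problem Statement

The followers obey

$$\dot p_k(t)=\kappa_k(t)\,u_k\Big(\big(p_j(t-\tau_{kj}(t))-p_k(t)\big)_{j\in\mathcal N_k}\Big).\tag{5}$$

A *schedule* consists of measurable functions $\kappa_k(t)\in[0,1]$ and bounded measurable delays $\tau_{kj}(t)\ge0$. Agent $k$ pauses when $\kappa_k=0$. Only the parent's position is delayed. The delays may vary arbitrarily fast, so data may arrive out of order.

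A law is *admissible* if each $u_k$ is $C^1$, commutes with rotations, vanishes at the target, and has $-B_k$ Hurwitz. Here $B_k=\sum_j\partial_ju_k$, evaluated at the target. On an acyclic graph, the last requirement is local exponential stability with the leaders fixed. Each $u_k$ may be designed with knowledge of the whole target. Let $t_0$ satisfy $\|e^{-B_kt_0}\|\le1/2$ for all $k$.

Fix $\sigma>0$ and a sensing range $R\ge R_0(d)$, with $R_0$ specified in Section V.

**Condition 1.** $|p_k^*-p_j^*|\le R$ whenever $j\in\mathcal N_k$.

**Condition 2.** The leaders' targets lie within $R/2$ of the origin and span a simplex of $(d-1)$-volume at least $\sigma$.

**Condition 3.** Target positions are at least $\sigma$ apart. Any three with mutual distances at most $2R$ span a triangle of area at least $\sigma$.

Conditions 1 and 2 apply throughout. Condition 3 is used only for lower bounds. Unless stated otherwise, $c$, $C$ and $W_0$ are positive constants depending only on $d,R,\sigma$, with $W_0$ sufficiently large. A target *fills* a set $\mathcal C$ if it lies in $\mathcal C$ and meets every closed unit ball contained in $\mathcal C$.

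Let $p(t)=p^*$ for $t\le0$, and let the leaders then move continuously within distance $\varepsilon$ of their targets. The *gain* is

$$\Gamma=\limsup_{\varepsilon\downarrow0}\ \varepsilon^{-1}\sup|p_k(t)-p_k^*|,$$

where the supremum is over agents, times, leader motions and schedules. We write $\Gamma_{\rm p}$ for the gain with pauses only ($\tau\equiv0$), and $\Gamma_T$ for the gain with delays only ($\kappa\equiv1$, $\tau\le T$). Both are at most $\Gamma$. The objective is to choose the graph and the law so that $\Gamma$ is small and the formation converges globally.

With $M_{kj}=B_k^{-1}\partial_ju_k$, the linearization of (5) is

$$\dot e_k=\kappa_kB_k\Big(\sum_jM_{kj}e_j(t-\tau_{kj})-e_k\Big).\tag{6}$$

Since $u_k$ vanishes on all rigid copies of the target, these matrices satisfy (2). Thus every admissible law has a response and a number $\rho$. Using rotations about the origin in Section II-B gives

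$$\rho\ge\max_k|p_k^*|/R.\tag{7}$$

**Lemma 1.** For every admissible law:

(a) $\Gamma_{\rm p}\ge\rho$.

(b) If $0<\eta\le1/6$ and $T\ge Ct_0\eta^{-d-1}$, then $\Gamma_T\ge e^{-6\eta N}\rho$.

*Proof.* See Appendix A.

## IV. Lower Bounds on the Gain

A *level function* assigns an integer $\ell(k)\ge0$ to each agent, vanishes on the leaders, and satisfies $\ell(j)\ge\ell(k)-1$ for $j\in\mathcal N_k$. Let $D$ be its maximum. A path to the leaders cannot skip a level on the way down, so all levels $0,\dots,D$ occur. Define

$$W_m=R+\operatorname{diam}\{p_k^*:\ell(k)=m\},\qquad\Lambda=D+\max_k|p_k^*|.$$

**Lemma 2.** Under Condition 3, every response and every level function with $D\ge2$ satisfy

$$\sum_{m=2}^DW_m^{-2}\le C\log(\rho\Lambda).$$

*Proof.* Call a positive definite quadratic form $Q$ on wrenches *dominated at $k$* if $Q(w(p_k^*,f))\le h_k(f)^2$ for all $f$. By (3), (4) and the triangle inequality, a form dominated at all parents of $k$ is dominated at $k$.

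Hence $Q_0(f,\mu)=(|f|^2+|\mu|^2)/(1+R^2)$, which is dominated at the leaders, is dominated everywhere. Likewise, a form dominated on level $m$ is dominated on all higher levels.

*Step 1: Splitting a force.* Let $\ell(k)=m\ge2$, $f\ne0$ and $w=w(p_k^*,f)$. Put $\sigma'=\sigma/(2R)$, and consider the line through $p_k^*$ with direction $f$.

Apply (3) and (4) at $k$. Apply them again at each parent $j$ whose distance from the line is less than $\sigma'$. Such a parent is a follower, since $\ell(j)\ge1$. Each of its parents $i$ is at distance at least $\sigma'$ from the line. Otherwise the triangle $kji$ would have area at most $3R\sigma'/2<\sigma$. We obtain

$$h_k(f)=\sum_\alpha h_{j_\alpha}(f_\alpha),\qquad w=\sum_\alpha w_\alpha,\qquad w_\alpha=w(p^*_{j_\alpha},f_\alpha).$$

Every $j_\alpha$ has level at least $m-2$, lies within $2R$ of $k$, and is at least $\sigma'$ from the line.

*Step 2: Enlarging the form.* Suppose $Q$ is dominated on all levels at least $m-2$. Choose a target position $o_m$ on level $m$, and set

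$$E_m(f,\mu)=|f|^2+|\mu-o_m\wedge f|^2/W_m^2.$$

Let $\lambda$ be the largest number with $Q\ge\lambda E_m$. Since $\lambda|f|^2\le Q(w)\le h_k(f)^2$, we have $\lambda\le\rho^2$.

Write $w_\alpha=a_\alpha w+r_\alpha$ with $r_\alpha$ $Q$-orthogonal to $w$. Then $\sum a_\alpha=1$. The moment of $w_\alpha$ about $p^*_{j_\alpha}$ is zero, so the moment of $r_\alpha$ about that point has norm at least $|a_\alpha|\sigma'|f|$. This norm is also at most $3W_m\sqrt{E_m(r_\alpha)}$, because $|p^*_{j_\alpha}-o_m|\le2W_m$. Therefore

$$Q(w_\alpha)=a_\alpha^2Q(w)+Q(r_\alpha)\ge a_\alpha^2\Big(Q(w)+\frac{\lambda\sigma'^2|f|^2}{9W_m^2}\Big).$$

Now use $h_k(f)\ge\sum\sqrt{Q(w_\alpha)}$, $\sum|a_\alpha|\ge1$ and $E_m(w)\le2|f|^2$. They show that

$$Q'=Q+\frac{\lambda\sigma'^2}{18W_m^2}E_m$$

is dominated on level $m$, and hence on all higher levels. The smallest eigenvalue of $Q$ relative to $E_m$ is $\lambda$, so

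$$\det Q'\ge\Big(1+\frac{\sigma'^2}{18W_m^2}\Big)\det Q.\tag{8}$$

*Step 3: Iteration.* Starting from $Q_0$, apply Step 2 for $m=2,4,\dots$ or for $m=3,5,\dots$, whichever gives the larger sum of $W_m^{-2}$. Since $\lambda\le\rho^2$ and $E_m\le C\Lambda^2Q_0$, the final form is at most $C\rho^2\Lambda^3Q_0$. Its determinant is thus at most $(C\rho^2\Lambda^3)^{d(d+1)/2}\det Q_0$. Comparing with (8) and taking logarithms proves the lemma. ∎

**Theorem 1.** Assume Condition 3. Let the graph be triangulated, and let $D$ be the largest directed hop distance from an agent to the set of leaders. Then every admissible law has $\Gamma_{\rm p}\ge ce^{cD}$. The same bound holds for $\Gamma_T$ when $T\ge Ct_0$.

*Proof.* Keep an agent $k_0$ at distance $D$, the agents reachable from it, and the leaders. Discarding the others cannot increase the gain. Renumber so that $k_0=N$, and let $\ell$ be the hop distance.

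Put $F_N=\{N\}$. For $d<i<N$, let $F_i$ consist of the agents $j\le i$ that are parents of some agent numbered above $i$. By reachability, $i\in F_i$. We claim that the members of $F_i$ are pairwise adjacent. If this holds for $F_i$, its other members are parents of $i$. Then $F_{i-1}=\mathcal N_i$, and the claim follows by downward induction.

Let $i<j$ be followers on the same level. A shortest path from $j$ to the leaders meets $F_i$ at an agent $i'$, which is either $i$ or a parent of $i$. Since $\ell(i')\ge\ell(j)-1$, the agent $i'$ is a parent of $j$. Hence $|p_i^*-p_j^*|\le2R$, and $W_m\le3R$.

As $\Lambda\le CD$, Lemma 2 gives $\rho\ge ce^{cD}$; for $D<2$ this follows from $\rho\ge1$. Condition 3 also bounds the number of agents on each level, so $N\le CD$. Apply Lemma 1, with $\eta$ a small constant in part (b). ∎

Exponential growth can also occur without pauses or delays.

**Proposition 1.** Consider the planar strip of unit equilateral triangles with $\mathcal N_k=\{k-2,k-1\}$. The distance and area law of [1], with any common gains $\alpha,\beta>0$, has $\Gamma_0\ge ce^{cN}$, where $c>0$ depends on $\beta/\alpha$.

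*Proof.* See Appendix B.

## V. Control Law Formulation

We first show that any response on a Henneberg graph with affinely independent parents can be realized by a globally convergent law.

Let follower $k$ have parents $j_1,\dots,j_d$. Let $X_k(p)$ be the matrix whose columns are the $d-1$ vectors $p_{j_r}-p_{j_1}$ and their cross product. In the plane, the last column is $p_{j_2}-p_{j_1}$ turned through a right angle. It is proportional to the gradient of the signed area with respect to $p_k$. Let $z_k(p)$ list the squared-distance errors between the parents. We use

$$u_k=\Phi_k(p)-p_k,\qquad\Phi_k(p)=p_{j_1}+X_k(p)\big(c_k+H_kz_k(p)\big),\tag{9}$$

with a constant vector $c_k$ and a constant matrix $H_k$. This law depends only on relative positions and commutes with rotations.

**Lemma 3.** Let $M$ be a response on a Henneberg graph in which each follower's parents have affinely independent targets. Then $c_k,H_k$ can be chosen so that (9) is admissible, has response $M$, and satisfies the following.

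(a) $\Gamma=\rho$.

(b) Suppose $\int_0^\infty\kappa_k=\infty$ for every follower, and $p_l(t)\to gp_l^*$ for every leader, where $g$ is a proper rigid motion. Then $p_k(t)\to gp_k^*$ for all $k$, from every continuous initial history.

*Proof.* The matrix $X_k(p^*)$ is invertible, so we can choose $c_k$ with $\Phi_k(p^*)=p_k^*$. For $H_k=0$, the derivative $M^0$ of $\Phi_k$ satisfies (2). Thus $M-M^0$ vanishes on infinitesimal rigid motions of the parents. These form the kernel of $dz_k$, because a simplex is infinitesimally rigid. Hence $M-M^0=X_k(p^*)H_k\,dz_k$ for some $H_k$. This choice gives the response $M$, and $B_k=I$.

Since $\Phi_k$ does not depend on $p_k$, the error $p_k(t)-p_k^*$ lies in the closed convex hull of its initial value and the past values of $\Phi_k-p_k^*$. If the parents' errors stay in $\varepsilon'Z_j$, this error therefore stays in $(\varepsilon'+O(\varepsilon'^2))Z_k$. Induction on $k$ gives $\Gamma\le\rho$, and Lemma 1 gives equality.

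For (b), convergence of the parents gives $\Phi_k\to gp_k^*$. The equation $\dot p_k=\kappa_k(\Phi_k-p_k)$ then gives $p_k\to gp_k^*$. ∎

It remains to design the graph and the response. In the next two proofs we omit the asterisks on target positions.

Let $n_1,\dots,n_d$ be unit vectors forming a regular simplex centered at $0$ in $\mathbb R^{d-1}$. Fix $a=a(d)$ so large that

$$|y_j-an_j|\le10\ \text{ for all }j\quad\Longrightarrow\quad y_1,\dots,y_d\text{ form a nondegenerate simplex containing }0.\tag{10}$$

By compactness, these simplices are uniformly nondegenerate. Put $b=4(a+4)$ and $R_0=4b+4$.

**Theorem 2.** Let $W\ge W_0$, and let the target fill a convex set $\mathcal C$ that contains the closed ball of radius $W$ about the origin and lies in that of radius $4W$. Then there are a Henneberg graph and a law (9) with $\Gamma\le CW\log W$. Every admissible law has $\Gamma\ge cW$.

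*Proof.* The lower bound follows from (7) and Lemma 1.

*Step 1: Graph.* A follower with $|p_k|\le2b+2$ takes the leaders as parents and uses $H_k=0$. Its error set has radius at most $C$.

For any other follower, write $p_k=ru$ with $|u|=1$, and let $\Pi=I-uu^\top$. By convexity, $\mathcal C$ contains the ball about $p_k-bu$ of radius $bW/r\ge a+4$. Place the $n_j$ in $u^\perp$, and choose parents $p_j$ within distance one of $p_k-bu+an_j$. They satisfy $1\le|p_j|\le r-1$, so the graph is acyclic. Condition 1 also holds.

By (10), some convex combination of the parents equals $(r-b')u$ with $|b'-b|\le1$. Rescaling its coefficients gives weights $\omega_j\ge0$ with

$$p_k=\sum_j\omega_jp_j,\qquad 1\le\sum_j\omega_j\le1+\frac Cr,\qquad\sum_j\omega_j|p_j|\le r+\frac Cr.\tag{11}$$

The last bound uses $|p_j|\le u\cdot p_j+C/r$.

*Step 2: Response.* The affine hull of the parents meets the line $\mathbb Ru$ only at $(r-b')u\neq0$, so the $p_j$ are linearly independent. Given parent errors $e_j$, define $v$ by $p_j\cdot v=p_j\cdot e_j$ for all $j$, and set

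$$e_k=\sum_jM_{kj}e_j:=v+\Pi\sum_j\omega_j(e_j-v).\tag{12}$$

If $e_j=v_0+\Omega p_j$, then $v=v_0$ by (1), and $e_k=v_0+\Omega p_k$. So (2) holds.

*Step 3: Estimates.* Let $A_n$ and $S_n$ be the least numbers, no smaller than a constant $C_0$, such that

$$|p_j\cdot e|\le A_n|p_j|,\qquad|e|\le S_n|p_j|\qquad\text{whenever }1\le|p_j|\le n,\ e\in Z_j.$$

Choose $C_0$ to cover the leaders and the followers with $|p_k|\le2b+2$.

Consider any other follower with $n-1<r\le n$, and let $e_j\in Z_j$. Then $p_k\cdot e_k=p_k\cdot v=\sum\omega_j\,p_j\cdot e_j$. By (11),

$$|u\cdot e_k|=|u\cdot v|\le(1+C/n^2)A_{n-1}.$$

Next, $(\Pi p_j)\cdot v=p_j\cdot e_j-(u\cdot p_j)(u\cdot v)$ is at most $CrA_{n-1}$ in absolute value. By (10), $|\Pi v|\le CrA_{n-1}$. Rewrite (12) as

$$e_k=(u\cdot v)u+\Pi\sum_j\omega_je_j-\Big(\sum_j\omega_j-1\Big)\Pi v.$$

Together with (11), these bounds yield

$$A_n\le(1+C/n^2)A_{n-1},\qquad S_n\le(1+C/n^2)S_{n-1}+CA_{n-1}/n.$$

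Thus $A_n\le C$ and $S_n\le C\log(n+1)$, so $\rho\le CW\log W$. Lemma 3 completes the proof. ∎

We now come to the length–width law.

**Theorem 3.** Let $L\ge W\ge W_0$, and let the target fill the cylinder

$$\mathcal C=\{(x,y)\in\mathbb R\times\mathbb R^{d-1}:\ -W\le x\le L,\ |y|\le W\}.$$

(a) Under Condition 3, every admissible law on every acyclic graph satisfying Condition 1 has

$$\log\Gamma_{\rm p}\ge c\,(\log L+L/W^2).$$

The same bound holds for $\Gamma_T$ when $T\ge t_0W^C$.

(b) There are a Henneberg graph satisfying Condition 1 and a law (9) with

$$\log\Gamma\le C\,(\log L+L/W^2).$$

*Proof of (a).* Use the level function $\ell(k)=\max\{0,\lfloor x_k/R\rfloor-1\}$. Some agent has $x_k\ge L-2$, so $D\ge cL$. Also $W_m\le2W+2R$ for $m\ge1$, and $\Lambda\le CL$. Lemma 2 gives $L/W^2\le C\log(\rho L)$, while (7) gives $\rho\ge(L-2)/R$. Hence $\log\rho\ge c(\log L+L/W^2)$.

Lemma 1(a) proves the first claim. Condition 3 gives $N\le CLW^{d-1}$. The second claim therefore follows from Lemma 1(b), with $\eta$ a small multiple of $W^{-d-1}$.

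*Proof of (b).* We will choose a large constant $\beta\ge1$, then $K\ge\max\{\beta^2,30b\}$, and then $W_0\ge2K$. Until the final estimate, $C$ is independent of $\beta$ and $K$.

*Step 1: Bands and directions.* Color an agent at $(x,y)$ by the parity of $\lfloor x/3\rfloor$. Every ball of radius 4 in $\mathcal C$ contains agents of both colors. Put

$$\delta=K+\frac{W^2-|y|^2}{2W}\in[K,W],\qquad\theta=\log_2(\delta/K).$$

The agent's *band* is the integer $i$ whose parity is its color and for which $-1\le\theta-i<1$. Set $\lambda=2^{-i}$. Then $\lambda\le1$ and $K/(2\delta)\le\lambda\le2K/\delta$. Give the agent the basis

$$q_r=\big(1,\ \lambda(y/W+n_r/b)\big),\qquad r=1,\dots,d.$$

Expanding a vector $(\xi,\zeta)$ in this basis shows that, for any response,

$$h_k(\xi,\zeta)\le C\big(|\xi|+|\zeta|/\lambda\big)\max_rh_k(q_r).\tag{13}$$

*Step 2: Graph.* Call an agent *near* if $|p_k|\le4W$, and *far* otherwise. For the near agents, use the graph and response of Theorem 2.

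A far agent has $x>3W$. Choose its parents $p_j=p_k+\Delta_j$ with

$$\big|\Delta_j+b(1,\lambda y/W)-(0,an_j)\big|\le4,\qquad j=1,\dots,d.$$

Take them of the agent's own color if $|\theta-i|\le3/4$, and of the other color otherwise.

This is possible because the balls of radius 4 lie in $\mathcal C$. That is clear when $|y|\le W-a-4$. Otherwise $\delta<2K$, so $\lambda\ge1/2$, and the inward shift $b\lambda|y|/W$ is at least $b/4=a+4$.

These links have length at most $2b$ and decrease $x$ by at least one, so the graph is acyclic. Along each of them, $\theta$ changes by at most $1/10$. Thus parents of the same color lie in band $i$. Parents of the other color lie in a band $i_j=i\pm1$, with $|\theta_j-i_j|\le0.35$.

*Step 3: Response.* Fix a far agent and an index $r$. The projection of $\Delta_j$ onto $\{x=0\}$ along $q_r$ lies within $1+4+5=10$ of $an_j$. By (10), there are convex weights $\pi_j$, depending on $r$, such that

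$$\sum_j\pi_j\Delta_j=-b'q_r,\qquad|b'-b|\le4.\tag{14}$$

Put $\omega_j=\pi_j/(1-b'\lambda/W)$, and define $M_{kj}$ by

$$M_{kj}^\top q_r=\omega_j\big(q_r+\lambda\Delta_j/W\big),\qquad r=1,\dots,d.\tag{15}$$

To check (2), let $o=p_k-(W/\lambda)q_r$. Equation (14) says that $p_k-o=\sum\omega_j(p_j-o)$. Equation (15) says that $(p_k-o)\cdot e_k=\sum\omega_j(p_j-o)\cdot e_j$. By (1), every infinitesimal rigid motion satisfies this relation. Since the $q_r$ form a basis, (2) follows.

*Step 4: Estimates.* Define

$$\phi=\beta\big[(\theta-i)^2-3\theta\big],\qquad g_k=W^{5\beta+2}e^{\nu x+\phi},\qquad\nu=C_1\beta K/W^2,$$

where $C_1$ is a large constant. We prove by induction on $k$ that $h_k(q_r)\le g_k$ for all $r$.

For a near agent, $h_k(q_r)\le CW\log W$ by Theorem 2, whereas $g_k\ge W^2e^{-\nu W}$. The claim holds once $W_0$ is large. For a far agent there are two cases.

**(Case 4a)** The parents have the other color. Then $\lambda_j\ge\lambda/2$, so (3), (13) and (15) give $h_k(q_r)\le C\max_jg_j$. Moreover,

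$$\phi_j-\phi\le\beta\,(0.35^2-0.75^2+0.3)=-0.14\beta.$$

Since $x_j<x$, the claim holds for large $\beta$.

**(Case 4b)** The parents have the same color. Then $q_r+\lambda\Delta_j/W$ equals the $r$th basis vector of parent $j$ plus $(\lambda(x_j-x)/W,0)$. Hence (3), (13) and (15) give

$$\frac{h_k(q_r)}{g_k}\le e^{-\nu}\Big(1+\frac{C\lambda}W\Big)\sum_j\pi_je^{\phi_j-\phi}.\tag{16}$$

Within band $i$, we have $\nabla_y\phi=\chi y/(W\delta)$ with $\beta\le\chi\le8\beta$, and $\|\nabla_y^2\phi\|\le C\beta/\delta^2$. Taylor's formula and (14) give

$$\sum_j\pi_je^{\phi_j-\phi}\le1-\frac{b'\chi\lambda}{\delta}\Big(\frac{|y|^2}{W^2}+\frac{y\cdot n_r}{bW}\Big)+\frac{C\beta^2}{\delta^2}.$$

Note that $\lambda/W\le\lambda/\delta$ and $\beta^2/\delta^2\le K/\delta^2\le2\lambda/\delta$.

If $|y|\ge W/2$, the bracket is at least $1/8$, and $b'\ge8$. The right side of (16) is then at most $\exp((C-\beta)\lambda/\delta)$, which is at most one for large $\beta$.

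If $|y|<W/2$, then $\delta\ge3W/8$. The right side of (16) is at most $\exp(-\nu+C\beta K/W^2)$, which is at most one for large $C_1$. This completes the induction.

Finally, (13) and $1/\lambda\le W$ give $\rho\le CW\max_kg_k\le W^Ce^{CL/W^2}$. Apply Lemma 3. ∎

**Remark 1.** The laws in Theorems 2 and 3 have the convergence property of Lemma 3(b). In the plane, the laws of [1] for agents 1 and 2 make the leaders converge whenever $p_1(0)\ne p_2(0)$. The whole formation then converges almost globally, with the correct signed areas and $2N-3$ links.

**Remark 2.** Targets satisfying all the hypotheses of Theorem 3 exist with $\sigma$ independent of $L$ and $W$. Take a fine lattice, perturb it slightly and generically with period greater than $2R$, and intersect it with $\mathcal C$. Up to translation, only finitely many triples enter Condition 3, and none is collinear.

**Remark 3.** Non-collinearity cannot be dropped from Theorem 1. On the strip of Proposition 1, agents $k,k-2,k-4$ are collinear. Let $s=p_k^*-p_{k-2}^*$ and $b_k=p_k^*-p_{k-1}^*$. Choose the response $s\cdot e_k=s\cdot e_{k-2}$, $b_k\cdot e_k=b_k\cdot e_{k-1}$. Since $b_k=s-b_{k-1}$, induction gives $h_k(s)\le1$ and $h_k(b_k)\le k$. The corresponding law (9) has gain $O(N)$.

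**Remark 4.** A large gain means a distorted shape. By Condition 2, a proper rigid motion that moves each leader by at most $\varepsilon'$ moves each point of the cylinder by at most $CL\varepsilon'$. A position error $\Gamma\varepsilon$ therefore puts the formation at distance at least $(c\Gamma/L-1)\varepsilon$ from every such copy of the target.

## VI. Conclusions

For memoryless frame-free control on acyclic graphs with worst-case pauses and delays, scalability is governed by width. Under Condition 3, triangulated graphs have exponential gain whatever the law. For cylinders, the optimal gain is $\exp\Theta(\log L+L/W^2)$, and it is attained with the minimum number of links for rigidity. Our general lower bounds do not cover graphs with cycles, controllers with memory, random schedules, or delays that are short compared with the agents' response time.

## VII. Appendix

### A. Proof of Lemma 1

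Fix a schedule, a finite horizon, and leader errors $\varepsilon e_l(t)$. Gronwall's inequality, applied one agent at a time, gives $p-p^*=\varepsilon e+o(\varepsilon)$, where $e$ solves (6). It therefore suffices to produce large solutions of (6) with the leader errors in the unit ball.

*(a)* We claim that, from any state, pauses can steer the first $k$ agents arbitrarily close to any point $(\bar e_1,\dots,\bar e_k)$ of $Z_1\times\dots\times Z_k$. This is clear for $k=d$.

For $k>d$, pause agent $k$ and steer the earlier agents close to a point of their error sets with $\sum_jM_{kj}e_j=\bar e_k$. Hold them still, and run agent $k$ until it is close to $\bar e_k$. Then pause it and steer the earlier agents close to $(\bar e_1,\dots,\bar e_{k-1})$. This proves the claim and (a).

*(b)* Let $\vartheta=1-3\eta$. We arrange inductively that $e_k$ is bounded and, for all large $t$,

$$\operatorname{conv}e_k([t-T/2,t])\supseteq\vartheta^kZ_k.\tag{17}$$

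This proves (b), since $\vartheta^N\ge e^{-6\eta N}$.

Every symmetric convex body $Z\subset\mathbb R^d$ has an $\eta$-net, in its own norm, of at most $(3/\eta)^d$ points. The convex hull of this net contains $(1-\eta)Z$. A leader satisfies (17) by cycling through such a net.

Suppose (17) holds for the parents of $k$. At large times, agent $k$ can then imitate $\dot e_k=B_k(U-e_k)$ to any uniform accuracy, for any piecewise constant input $U\in\vartheta^{k-1}Z_k$. Indeed, on a short interval starting at $t$, write $U=\sum_jM_{kj}U_j$, where $U_j$ is a convex combination of values of $e_j$ on $[t-T/2,t]$. Let link $(k,j)$ deliver each of those values for the corresponding fraction of the interval. The actual input is bounded and has mean $U$ on each interval. Since $-B_k$ is Hurwitz, the resulting error tends to zero uniformly with the interval length.

We now apply input shaping [16]. Choose a multiple $\Delta\le Ct_0/\eta$ of $t_0$ so large that, with $E=e^{-B_k\Delta}$, the coefficients of

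$$P(z)=\det(I-zE)/\det(I-E)$$

have absolute sum at most $1+\eta$. Let $(v_n)$ be a sequence in $Z'=\vartheta^{k-1}Z_k/(1+\eta)$, and let $z$ denote the one-step delay. On the $n$th interval of length $\Delta$, use $U=(P(z)v)_n\in\vartheta^{k-1}Z_k$.

Up to a decaying transient, the states at the ends of these intervals are $(I-zE)^{-1}(I-E)P(z)v$. This operator is a polynomial in $z$ of degree less than $d$, with value $I$ at $z=1$. The state therefore reaches any value at which $v$ is held for $d$ steps.

Let $v$ cycle in this way through a net of $Z'$. The period is at most $d\Delta(3/\eta)^d\le T/2$. Since $(1-\eta)/(1+\eta)>\vartheta$ and $Z_k$ contains the unit ball, there is room to absorb the transient and the imitation error. Thus (17) holds for $k$. ∎

### B. Proof of Proposition 1

Take $p_k^*=(k/2,(-1)^k\sqrt3/4)$, with $s$ and $b_k$ as in Remark 3, and write $e_k=\xi_ks+\zeta_kb_k$. The first-order elongations of the two links of agent $k$ are

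$$r_k=\xi_k-\xi_{k-2}+\tfrac12(\zeta_k-\zeta_{k-2}),\qquad g_k=\tfrac12(\xi_k-\xi_{k-1})+\zeta_k+\tfrac12\zeta_{k-1}.$$

The area of its triangle changes by $\Sigma_k/(2\sqrt3)$, where $\Sigma_k=r_k+g_k+g_{k-1}$.

The law of [1] is the negative gradient in $p_k$ of $\frac\alpha4(z_{k,k-2}^2+z_{k,k-1}^2)+\beta\tilde S^2$. Here $z_{kj}$ is a squared-distance error and $\tilde S$ is the signed-area error. After scaling time by $2\alpha$ and putting $\gamma=\beta/(12\alpha)$, its linearization is

$$\dot\xi_k=-r_k-\gamma\Sigma_k,\qquad\dot\zeta_k=-g_k-\gamma\Sigma_k.$$

A nonzero solution with $(\xi_k,\zeta_k)$ proportional to $z^{-k}e^{\lambda t}$ exists when $\det(\lambda I+A(z))=0$, where

$$A(z)=\begin{bmatrix}1+\gamma&\gamma(1+z)\\\gamma&1+\gamma(1+z)\end{bmatrix}\begin{bmatrix}1-z^2&(1-z^2)/2\\(1-z)/2&1+z/2\end{bmatrix}.$$

We have $\det A(z)=\frac34(1+\gamma(2+z))(1-z)(1+z)^2$ and $\operatorname{tr}A(-1)=\frac12$. Near $z=-1$ there is therefore an analytic root

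$$\lambda(z)=-3(1+\gamma)(1+z)^2+O(|1+z|^3).$$

For small $\omega>0$, the equation $\lambda(z)=\mathrm i\omega$ has a solution with $1+z=(1+o(1))e^{-\mathrm i\pi/4}\sqrt{\omega/(3+3\gamma)}$. This solution satisfies $|z|<1$.

After an initial ramp, move agents 1 and 2 according to the real part of this mode. The linear cascade is stable, so the followers approach the same mode. Its amplitude at agent $N$ is at least $c|z|^{-N}$. The linearization argument of Appendix A completes the proof. ∎
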